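# A SHORT PROOF OF YATRACOS' THEOREM ON RATES OF CONVERGENCE AND KOLMOGOROV'S ENTROPY

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be i.i.d. with law in a family of probability measures that is totally bounded in $L_1$, with covering numbers $N(a)$. Yatracos (1985) proved that this law can be estimated, uniformly over the family, at the rate $a_n$ given by $na_n^2=\log N(a_n)$. We prove his theorem with a different estimator and without any concentration inequality. The proof consists of two quadratic inequalities, the product rule for expectations and one use of Markov's inequality. It also gives a sub-Gaussian error bound and robustness, with larger constants than those of the minimum distance method.

*Key words and phrases.* Rates of convergence, Kolmogorov's entropy, density estimation, hypothesis selection, testing by betting.

**1. Introduction.** Suppose a distribution is to be estimated in $L_1$ distance from $n$ independent observations, and all that is known is a totally bounded family containing it. Theorem 1 of Yatracos (1985) bounds the attainable error in terms of the entropy of that family alone. The usual proofs have two parts. A deterministic argument bounds the error by the largest deviation of the empirical measure over a finite class of sets. Hoeffding's inequality and a union bound then control that deviation.

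This note gives a proof in which the empirical measure does not appear, so that there is no deviation to control. Each candidate measure is scored by a sum of products of independent factors. Multiplying two factors shows that two distant candidates cannot both have a small score, whatever the sample. Integrating one factor shows that a candidate near the truth has a small expected score. The theorem follows in its original generality.

Section 2 fixes notation and reviews earlier work. The estimator and the proof are in Section 3, and robustness is treated in Section 4. Section 5 compares the proof with the shortest earlier one known to us and considers a parametric example.

**2. Notation. Definitions. Earlier proofs.** Let $M=\{P_\theta;\ \theta\in\Theta\}$ be a family of probability measures on an arbitrary measurable space $(\mathscr X,\mathscr A)$. Put
$$\|P-Q\|=2\sup_{A\in\mathscr A}|P(A)-Q(A)|\le 2,\qquad d(s,t)=\|P_s-P_t\|.$$
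If $p,q$ are densities of $P,Q$ with respect to $P+Q$, the set $A=\{q>p\}$ satisfies $Q(A)-P(A)=\frac12\|P-Q\|$ (Scheffé, 1947). We write $I_A$ for the indicator of $A$ and $\log$ for the natural logarithm.

DEFINITION. For $a>0$, $N(a)$ is the least number of closed balls of radius $a$, with centers in $M$, that cover $M$. The family is *$L_1$-totally bounded* if $N(a)$ is finite for every $a>0$.

DEFINITION. Estimators $\hat\theta_n$ are *uniformly consistent with rate* $a_n\to0$ if to each $\varepsilon\in(0,1)$ there corresponds a finite $b(\varepsilon)$ such that
$$P_\theta^n\,[\,d(\hat\theta_n,\theta)>b(\varepsilon)\,a_n\,]\le\varepsilon\qquad\text{for all }\theta\in\Theta\text{ and all }n\ge1. \tag{1}$$
Yatracos asks for a strict bound on the supremum over $\theta$, which is obtained by using $b(\varepsilon/2)$.

Estimation by comparing the points of a finite net goes back to Le Cam (1973) and Birgé (1983). Yatracos (1985) made the comparison on the Scheffé sets of the net, and Devroye and Lugosi (2001) give the textbook form of his argument. Mahalanabis and Štefankovič (2008) score each candidate on its own Scheffé sets only and select the smallest score. Related constructions are due to Birgé (2006) and Baraud (2021, 2024). Zou (2026), Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026) use multiplicative weights to obtain fast algorithms with optimal approximation factors. Their analyses combine a regret bound with Hoeffding-type inequalities.

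From this work we take the net, the Scheffé sets and the rule of the smallest score. Products of factors whose means are controlled over a whole ball are familiar from robust testing (Huber, 1965; Birgé, 2013). Affine factors are those of testing by betting (Shafer, 2021; Waudby-Smith and Ramdas, 2024), and Wang and Ramdas (2026) study estimators that minimize the capital won against a candidate. What we have not found elsewhere is the pair of factors in Lemma 1 and the proof it allows.

**3. Construction of the estimator.**

LEMMA 1. *Let $P_1,\dots,P_N$ be probability measures on $(\mathscr X,\mathscr A)$ and let $r_{ij}=\|P_i-P_j\|/8$. There are positive measurable functions $f_{ij}$ such that, for all $i,j$ and every probability measure $P$,*
$$f_{ij}\,f_{ji}\ge 1+r_{ij}^2\quad\text{everywhere}, \tag{2}$$
$$\int f_{ij}\,dP\le 1+\|P-P_i\|^2/16. \tag{3}$$

PROOF. Take $f_{ii}=1$. For each pair $i<j$ write $r=r_{ij}\le\frac14$ and choose a set $A$ with $P_j(A)-P_i(A)=4r$. Define
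$$f_{ij}=1+ru,\qquad u=I_A-P_i(A)-r,$$
$$f_{ji}=1+rv,\qquad v=I_{A^c}-P_j(A^c)-r.$$
Since $P_i(A^c)-P_j(A^c)=4r$, the construction is symmetric under the exchange of $(i,A)$ and $(j,A^c)$.

We have $|u|\le1$, because $0\le P_i(A)+r\le P_j(A)\le1$, and likewise $|v|\le1$. Hence both functions are positive. Also $u+v=2r$, so
$$f_{ij}f_{ji}=1+2r^2+r^2uv\ge1+r^2.$$
With $a=\|P-P_i\|$,
$$\int f_{ij}\,dP\le1+r\,(a/2-r)\le1+a^2/16 .$$
The bound for $f_{ji}$ follows by symmetry. ∎

THEOREM 1. *Let $M$ be $L_1$-totally bounded and let $a_n>0$ satisfy $\log N(a_n)\le na_n^2$. Then there are estimators $\hat\theta_n$ for which* (1) *holds with*
$$b(\varepsilon)=4+12\,[\log_2(2/\varepsilon)]^{1/2}.$$
*In particular, if $a_n=[(\log N(a_n))/n]^{1/2}\to0$, they are uniformly consistent with rate $a_n$.*

PROOF. Put $a=a_n$ and $N=N(a_n)$. Let $P_1,\dots,P_N\in M$ be the centers of a cover of radius $a$, and set
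$$S_i=\sum_{j=1}^N\ \prod_{k=1}^n f_{ij}(X_k).$$
Let $m$ be the first index at which $S_i$ is smallest, and let $\hat\theta_n$ be a parameter of $P_m$.

Let $P$ be the law of the observations and fix $i$ with $\|P-P_i\|\le a$. By (2), for every sample,
$$S_i^2\ \ge\ S_iS_m\ \ge\ \prod_{k=1}^n f_{im}(X_k)f_{mi}(X_k)\ \ge\ (1+r_{im}^2)^n .$$
Since $\log(1+x)\ge x/(1+x)\ge 8x/9$ for $0\le x\le\frac1{16}$, this gives
$$S_i\ge\exp\{n\|P_m-P_i\|^2/144\}. \tag{4}$$
By independence and (3),
$$ES_i=\sum_{j=1}^N\Big(\int f_{ij}\,dP\Big)^n\le N\exp\{na^2/16\}. \tag{5}$$
By Markov's inequality, $S_i\le ES_i/\varepsilon$ with probability at least $1-\varepsilon$. On that event (4) and (5) give $\|P_m-P_i\|^2\le 9a^2+144\,n^{-1}\log(N/\varepsilon)$, so
$$\|P_m-P\|\le4a+12\,[n^{-1}\log(N/\varepsilon)]^{1/2}.$$
If $N\ge2$, then $\log(N/\varepsilon)\le(\log N)\log_2(2/\varepsilon)\le na^2\log_2(2/\varepsilon)$, which proves (1). If $N=1$, the error never exceeds $a$. ∎

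The last sentence of the theorem is Theorem 1 of Yatracos (1985). The inequality in our hypothesis also covers the case where his equation has no solution, which can happen because $N(a)$ has jumps. Our $b(\varepsilon)$ has the order $[\log(1/\varepsilon)]^{1/2}$ as $\varepsilon\to0$, as in his Proposition 1.

The factors have a simple meaning. A gambler with unit capital bets against $P_i$ by buying $r$ tickets that each pay $1$ on $A$, at the price $P_i(A)+r$. The resulting capital is $f_{ij}$. A ticket against $P_i$ and a ticket against $P_j$ together cost $1-2r$ and always pay $1$, which explains (2). If the truth is within $a$ of $P_i$, the ticket against $P_i$ can be favorable only when $r<a/2$. Both the stake and the advantage are then small, which explains (3).

*An application.* If $\log N(a)\le Ca^{-s/q}$ for all $a>0$, Theorem 1 applies with $a_n=(C/n)^{q/(2q+s)}$. Such an entropy bound holds for the densities on $[0,1]^s$ that lie in a fixed Hölder ball of order $q$ (Kolmogorov and Tihomirov, 1959).

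**4. Robustness of the estimator.** Now allow the common law $P$ of the observations to lie outside the model. Let $M(\eta)$ be the set of probability measures at distance less than $\eta$ from some member of $M$.

DEFINITION (after Yatracos, 1985). Estimators with rate $a_n$ are *robust* if, for some constants $\ell$ and $C$, their $L_1$ risk on $M(\eta)$ is at most $\ell\eta+Ca_n$ for all $\eta>0$ and all $n$.

PROPOSITION 1. *Under the assumptions of Theorem 1, the estimators constructed there satisfy*
$$E_{P^n}\|P_{\hat\theta_n}-P\|\le4\eta+16a_n\qquad\text{for all }\eta>0,\ P\in M(\eta),\ n\ge1 .$$

PROOF. Inequalities (4) and (5) hold for any probability measure $P$ and any $a\ge\|P-P_i\|$. By (4) and Jensen's inequality,
$$E\|P_m-P\|\le a+12\,[n^{-1}\log ES_i]^{1/2}. \tag{6}$$
By (5), the right side is at most $4a+12a_n$. For $P\in M(\eta)$ we may choose $i$ so that $a=\eta+a_n$ is allowed. ∎

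Yatracos states his bound with $\ell=3$. Smaller stakes give any $\ell>3$. Indeed, fix $0<\kappa<1$ and use the factors $1+\kappa ru$ and $1+\kappa rv$. The right sides of (2) and (3) become $1+\kappa(2-\kappa)r^2$ and $1+\kappa\|P-P_i\|^2/16$. Then (4) holds with exponent $n\kappa(1-\kappa)\|P_m-P_i\|^2/64$, and (5) with exponent $n\kappa a^2/16$. The same proof gives $\ell=1+2(1-\kappa)^{-1/2}$, with $C$ depending on $\kappa$.

**5. Further remarks.**

5.1. The shortest earlier proof known to us combines Theorem 3 of Mahalanabis and Štefankovič (2008) with Hoeffding (1963). Its scores are $T_i=\max_j|\mu_n(A_{ij})-P_i(A_{ij})|$, where $\mu_n$ is the empirical measure and the $A_{ij}$ are Scheffé sets. The inequality $T_i+T_j\ge\frac12\|P_i-P_j\|$ plays the part of (2), and is just as easy.

The difference lies in bounding the score of the good center. There one separates the approximation error from the sampling error and bounds the moment generating function of a centered indicator by Hoeffding's lemma. One then optimizes a Chernoff parameter, takes a union bound and chooses a threshold. This is where the logarithmic dependence on $N$ is proved, and most of it is usually left to a citation.

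Here that part of the proof is the single line (5), which rests on $r(a/2-r)\le a^2/16$. Chernoff's method turns sums into products in order to use independence. Our scores are built from products to begin with, and their factors are affine, so their means can be read off. The sum over $j$ takes the place of the union bound, and there is no parameter to tune once the net is chosen.

If Hoeffding's inequality is granted without proof, the two arguments are of similar length. Ours is complete at that length. The cost is larger constants and a change of estimator: we prove the existence statement of Yatracos' theorem, and make no claim about his minimum distance estimator.

5.2. Yatracos (1985, Section 5.1) points out that his theorem gives only $(\log n/n)^{1/2}$ for the densities $\frac12e^{-|x-\theta|}$, $0\le\theta\le1$. The rate $n^{-1/2}$ is attainable there, for instance by the methods of Le Cam and Birgé based on metric dimension. Our selection rule also attains it, because distant centers contribute little to (5). Using $r(a/2-r)\le a^2/8-r^2/2$ in the last step of Lemma 1, we get
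$$ES_i\le e^{na^2/8}\sum_j\exp\{-n\|P_i-P_j\|^2/128\}\qquad\text{whenever }\|P-P_i\|\le a. \tag{7}$$

In the example, $d(s,t)=2(1-e^{-|s-t|/2})$ lies between $|s-t|/2$ and $|s-t|$. Take as centers the parameters $j/L$, $0\le j\le L$, where $L=\lceil n^{1/2}\rceil$. Then $a=1/(2L)$ is allowed for the nearest center, and $n^{1/2}\|P_i-P_j\|\ge|i-j|/4$. By (7),
$$ES_i\le e^{1/32}\sum_{k\in\mathbb Z}e^{-k^2/2048},$$
which is a finite constant. By (6), the risk is $O(n^{-1/2})$ uniformly in $\theta$.
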